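# BIPS: Exact Minimum Cuts and Joint Alignment from a Noisy Initial Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint alignment of time series is solved by finding a minimum $s$–$t$ cut in a very large directed graph. A rough guess of the cut is often available, and experiments show that it can save much computation. However, existing guarantees for warm-starting max-flow require a guess of the *flow*, and are useful when that guess is nearly right. We show that a very poor guess of the *cut* is enough if its errors are independent.

Consider any directed network with $n$ nodes, $m$ edges and integer capacities at most $U$. Suppose each node is independently placed on its correct side of a fixed minimum cut with probability at least $1/2+\varepsilon$. Our algorithm, BIdirectional Pushing with Soft pins (BIPS), finds an exact minimum cut with high probability in $(n+m)Q$ work and $Q$ depth, where $Q=(\log(nU)/\varepsilon)^{O(1)}$. It can also run in $Q$ distributed rounds, whatever the diameter, or in $Q$ streaming passes with $nQ$ bits.

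Correlation within groups of $b$ nodes and $\eta$ arbitrary errors cost a factor polynomial in $b$ and $\eta$. In the distributed model a polynomial factor is unavoidable, and computing a maximum flow needs $\Omega(n)$ rounds even from a perfect initial cut. The results are theoretical, and the exponent in $Q$ is large.

## 1 Introduction

Time series recorded at neighboring positions usually undergo similar distortions. Graphical time warping (GTW) [21] uses this dependency by aligning many pairs of series at once and penalizing the area between neighboring warping paths. The optimum is a minimum cut of a directed graph that can have billions of nodes.

Mi et al. [17] solved such graphs with BILCO, which starts from an estimated cut and pushes excess on one side of it and deficit on the other. They measured large gains, contrary to the common opinion that initialization is of little use for max-flow. Their worst-case bound, however, does not improve with the estimate. This leaves a basic question: **how much easier does an initial cut make the min-cut problem?**

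Earlier theory gives only partial answers. Warm starts for augmenting paths [8, 19] and push-relabel [9] use a predicted flow, and their bounds grow with its error. Sparse submodular minimization [12] has low depth when the minimizer has few elements, which corresponds to an all-sink initial cut with few errors. Predictions have also been used for global minimum cut [18]. Independent noisy node labels, the model used here, have been studied for *approximating* Max-Cut [7, 10].

Without predictions, max-flow takes almost-linear sequential time [6], but achieving similar work at subpolynomial depth is a major open problem [14]. Even for directed reachability, the known near-linear-work algorithms have polynomial depth on sparse graphs [2], and the known near-linear-memory algorithms make polynomially many passes [16].

In this paper, we identify two properties of residual graphs that make a noisy cut useful. First, a long residual path can leave the source side only through unsaturated capacity of the optimal cut. The labels on one stretch of a path therefore tell us about another stretch, and the mistakes can be charged to the flow that is still missing. Second, if temporary terminals are placed along all long paths, only short paths are needed for pushing.

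BIPS has one strategy for each property:

- **Marking** places the temporary terminals, which we call pins. It cannot simply search for paths with convincing labels, because among exponentially many paths some look convincing by chance. We choose test paths before consulting the labels, and prove that logarithmically many batches of tests reach every long path.
- **Bidirectional pushing** treats flow through a pin as a loan. A fixed fraction of every loan is recalled in each phase. The effect of wrong pins then decays geometrically, although we never learn which pins were wrong.

For polynomially bounded capacities and independent labels that are 51% accurate, the result is an exact minimum cut in near-linear work and polylogarithmic depth on every directed graph.

Several ingredients are borrowed. Pushing in two directions follows [17], and keeping both excess and deficit follows [15]. Hitting long paths with sampled nodes goes back to [20]. We also use color coding [1], randomized response for adaptive reuse of data [22, 11], and multiplicative updates for short flows [3, 13]. The new parts are the marking procedure and the recall scheme.

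## 2 Problem formulation

Given $N$ pairs of time series of length $T$ and a set $Neib$ of neighboring pairs, joint alignment asks for warping paths attaining

$$\min_{P_1,\dots,P_N}\ \sum_{i=1}^N cost(P_i)+\kappa\sum_{(i,j)\in Neib} dist(P_i,P_j),\tag{1}$$

where $dist$ is the enclosed area. Its solutions correspond to the minimum cuts of the GTW graph, which has $O(NT^2)$ nodes and $O((N+|Neib|)T^2)$ edges [21].

We treat arbitrary networks. Let $V$ contain the $n\ge2$ nodes other than $s,t$, joined by $m$ directed edges with no parallel copies. All capacities $c$ are integers in $[0,U]$, with $U\ge1$. Put $x(v)=c(s,v)-c(v,t)$. Up to a constant, the cut with source side $X\subseteq V$ has value

$$F(X)=c(X,V\setminus X)-x(X).$$

Fix a minimizer $V_S$ and let $V_T=V\setminus V_S$. Put $\sigma_v=1$ on $V_S$ and $\sigma_v=-1$ on $V_T$.

**Definition.** A random vector $Y\in\{\pm1\}^V$ is an *$(\varepsilon,b,\eta)$-initialization* if both of the following hold:

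- $V$ can be partitioned into groups of at most $b$ nodes such that the restrictions of $Y$ to the groups are independent.
- $\Pr[Y_v=\sigma_v]\ge\frac12+\varepsilon$ for all but at most $\eta$ exceptional nodes.

The algorithm receives one sample of $Y$ and the numbers $n,U,\varepsilon,b,\eta$, where $0<\varepsilon\le1/2$ and $b,\eta\le n$. It does not know the groups or the exceptional nodes. Independent noise is the case $b=1,\eta=0$. A fixed cut with at most $\eta$ misplaced nodes is the case $b=1,\varepsilon=1/2$.

BIPS is a *local algorithm* in the following sense. Each node keeps a record, which starts with its terminal capacities, its label and private random bits. In one round, each edge computes some numbers from its capacity and the records of its endpoints. Each node then appends to its record sums of these numbers over its incident edges, and values computed from its own record. An edge can recover its earlier values by replaying the records, so we may speak of data stored on edges. The *cost* is a common bound on the number of rounds, the record length in bits, and the time of one node or edge computation.

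## 3 Method

Section 3.1 describes marking and Section 3.2 describes pushing. They are combined in Section 3.3, and Sections 3.4 and 3.5 give the complexity and memory usage. All proofs are in the supplementary at the end of the paper.

For a flow $0\le f\le c$, not necessarily conserved, each edge gives two residual *arcs*. Their capacities are denoted by $r$. There are at most $2n^2$ arcs. An arc is *crossing* if it goes from $V_S$ to $V_T$. Throughout, $\delta$ is the largest power of two not exceeding $1/(128n^4)$.

### 3.1 Marking long paths by votes

#### 3.1.1 One initialization can be consulted many times

Later tests depend on earlier ones, so they cannot safely reuse $Y$. We instead create $Z$ vote vectors, where $Z$ is fixed in Section 3.4.

Let $\alpha$ be the largest power of two not exceeding $\varepsilon/(4bZ)$, and let $\mu=\alpha\varepsilon$. Independently for each $v$ and each $i\le Z$, the vote $z_{v,i}$ copies $Y_v$ with probability $\alpha$ and is a fair random sign otherwise. The algorithm uses $Y$ in no other way.

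**Lemma 1:** Let $k\ge4\eta/\mu$ distinct nodes be chosen using only the first $i-1$ vote vectors and independent randomness. Conditionally on that information, the sum of $\sigma_vz_{v,i}$ over these nodes is positive with probability at least $1-\exp(-\mu^2k/8)$.

#### 3.1.2 Short flows can be found by dynamic programming

A *$D$-short flow* is a nonnegative weighting of source–sink walks with at most $D$ arcs that respects the capacities. Repeated uses of an arc are counted with multiplicity. The next lemma is known in substance [3, 13]. We include a proof because we need the form of its output.

**Lemma 2:** Consider a network with at most $m'$ arcs, whose capacities lie in $[c_{\min},c_{\max}]$. No arc enters the source or leaves the sink. A deterministic procedure Route finds a $D$-short flow of at least half the largest possible value. It uses $\mathrm{poly}(D,\log(m'c_{\max}/c_{\min}))$ steps of summation over incident arcs. Its output is an average of polynomially many weightings, each a constant times a product of arc weights.

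Because of the product form, dynamic programming (DP) can also compute the arc loads due to the walks accepted by a given finite automaton. One adds the automaton state to the DP.

#### 3.1.3 The unit of testing is a walk with three windows

The input to marking is a set $A$ of residual arcs with $r_a\in[\delta,U]$. It uses two integers $k$ and $L$, and the constant $\omega=2^{18}$.

**Blocks.** Give each node a fresh uniform color in $\{1,\dots,k\}$. A *block* is a sequence of $4k^2$ consecutive arcs. Scan their heads and select the first node of color 1, then the next node of color 2, and so on. The block is *complete* if all $k$ colors are found. The selected nodes are distinct, and we call them its *voters*.

Put $h=4k^2(8L+3)$. A walk of $h$ arcs consists of blocks numbered $-(4L+1),\dots,4L+1$. It is *complete* if all these blocks are.

**The layered network.** For $B\subseteq A$, build a network whose nodes $(v,i,q)$ record a node, a position $0\le i\le h$, and the number $q$ of voters found in the current block. An arc $(u,v)\in B$ has a copy from $(u,i-1,q)$ to $(v,i,q')$. Here $q'=q+1$ if $v$ has color $q+1$, and $q'=q$ otherwise. At the last position of a block, the copy exists only if $q'=k$, and it leads to $(v,i,0)$.

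Join the source to every $(v,0,0)$, and every $(v,h,0)$ to the sink, with infinite capacity. The source–sink paths are exactly the complete walks in $B$. Each arc has at most $k+1$ copies per position.

**Profiles.** A *profile* is a tuple $\theta=(w_1,w_2,w_3,J)$, where each $w_j$ is an integer power of $\omega$ and $J\in\{0,\dots,2L\}$. *Window $j$* consists of the blocks within distance $J$ of block $(j-2)(2L+1)$. Its *interior* omits its first and last blocks.

A copy of $a$ has capacity $r_a\min_jw_j$, where the minimum is over the windows containing its position. Outside all windows its capacity is infinite. The algorithm uses the profiles

$$\Theta=\{\theta:\ w_1,w_2,w_3\in\{1,\omega,\dots,\omega^L\},\ L<J\le2L\}.$$

**Classes.** Given a vote vector, a complete block votes S if the votes of its voters have positive sum, and T otherwise. A window *says S* if its first block votes S. Failing that, it *says T* if its last block votes T. Otherwise it is silent. Each complete walk gets one class:

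- If window 1 says a side, the class is $(1,\text{that side})$.
- Otherwise, if window 3 says a side, the class is $(3,\text{that side})$.
- Otherwise the class is $(2,\mathrm S)$.

A silent window suggests a passage from $V_T$ to $V_S$. Two silent windows therefore suggest a crossing arc between them, and that arc can pay for any mistakes in window 2.

**Algorithm 1** Mark($A$)

1. Draw fresh colors and set $B=A$.
2. Repeat for $2\omega L$ passes:
   - For every $\theta\in\Theta$, run Route with $D=h+2$ on the layered network of $B$, obtaining a flow $y^\theta$.
   - Classify the walks using the next unused vote vector.
   - For each $\theta$, class $(j,\text{side})$ and arc $a\in B$, add up the load that this class of $y^\theta$ puts on the copies of $a$ in the interior of window $j$. If it is at least $r_aw_j/(2\omega)$, mark $a$ with that side.
   - Remove all marked arcs from $B$. An arc that received both marks keeps S.
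3. Return the sets $A_S$ and $A_T$ of arcs marked S and T.

With $\Delta=2n^2(k+1)U/\delta$, we require $Z\ge2\omega L$ and

$$k\ge100(\eta+L)/\mu^2,\qquad 2^L\ge16\,\omega Z\,|\Theta|\,h\,\Delta.\tag{2}$$

#### 3.1.4 Long paths are hit, and wrong marks are charged to the cut

With a single choice of capacities, the bottleneck of every test walk could lie in a silent window and never be marked. The profiles prevent this. For a profile that balances the three windows, each window contains a bottleneck, and one of the three must lose capacity.

**Lemma 3:** Whatever the votes are, $B$ contains no complete walk when Mark ends.

A mark is *wrong* if the head of its arc is not on the marked side. Let $g$ be the total capacity of the crossing arcs in $A$, and put $K=18\omega^2L|\Theta|h^2(k+1)$.

**Lemma 4:** Let $\mathcal P$ be a family of at most $4n^2$ simple paths in $A$, fixed before Mark starts. With probability at least $1-\exp(-10L)$, both of the following hold:

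(i) Every $h$ consecutive arcs of a path in $\mathcal P$ include a marked arc.

(ii) The wrongly marked arcs have total capacity at most $Kg$.

The family $\mathcal P$ is used only in the analysis.

### 3.2 Bidirectional pushing with soft pins

Let $x_f(v)$ be $x(v)$ plus the net inflow of $f$ at $v$. For every $X\subseteq V$,

$$F(X)=r(X,V\setminus X)-x_f(X).\tag{3}$$

We maintain a decomposition $x_f=e+\bar e-d-\bar d$ into nonnegative vectors. The vectors $e$ and $d$ are *active* excess and deficit. The vectors $\bar e$ and $\bar d$ are *parked* excess and deficit. Parked excess is believed to lie in $V_T$, and parked deficit in $V_S$. Initially $f=\bar e=\bar d=0$, and $e,d$ are the positive and negative parts of $x$.

Two quantities, unknown to the algorithm, measure the error:

$$\Gamma=r(V_S,V_T)+e(V_T)+d(V_S),\qquad W=\bar e(V_S)+\bar d(V_T).$$

Thus $\Gamma$ is the flow still to be pushed, and $W$ is the amount parked on the wrong side.

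Let $I=\lceil\log_2(n^2U/\delta)\rceil$. Let $\tau$ and $p$ be the largest powers of two not exceeding $1/(2I+1)$ and $1/(100K(I+1))$, respectively. The marks define *soft pins*

$$\pi_S(v)=p\sum_{a\in A_S,\ \mathrm{head}(a)=v}r_a,\qquad \pi_T(v)=p\sum_{a\in A_T,\ \mathrm{head}(a)=v}r_a.$$

We use $\pi_S$ as a temporary supply and $\pi_T$ as a temporary demand.

Every call of Route in Algorithm 2 uses the arcs $A$ and the bound $D=4h/p+3$. Each listed supply or demand is a separate terminal arc, omitted if its capacity is below $\delta$. All calls use the full values of $r,e,d,\pi_S,\pi_T$ available after step 1.

**Algorithm 2** Phase

1. Let $A=\{a:r_a\ge\delta\}$. Run Mark($A$) and form the pins.
2. Route from $e$ and $\pi_S$ to $d$ and $\pi_T$. ▷ Progress
3. Repeat $I$ times: Route from $e$ and $\pi_S$ to the part of $\bar d$ not yet served. ▷ Recall deficit
4. Repeat $I$ times: Route from the part of $\bar e$ not yet served to $d$ and $\pi_T$. ▷ Recall excess
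5. Apply $\tau$ times each of these $2I+1$ flows. Amounts taken from $e,\bar e$ or delivered to $d,\bar d$ are subtracted from those vectors. Amounts taken from $\pi_S$ are added to $\bar d$, and amounts delivered to $\pi_T$ are added to $\bar e$.
6. Move $\tau$ times the part left unserved in step 3 from $\bar d$ to $d$. Likewise move $\tau$ times the part left unserved in step 4 from $\bar e$ to $e$. ▷ Reactivate

Since $(2I+1)\tau\le1$, a phase preserves the capacity constraints, nonnegativity and the decomposition of $x_f$.

**Lemma 5:** Condition on everything before a phase, and put $\ell=2W+pK\Gamma+4n^2\delta$. With probability at least $1-\exp(-10L)$:

(i) $\pi_S(V_T)+\pi_T(V_S)\le pK\Gamma$.

(ii) The problem in step 2 has a $D$-short flow of value at least $\Gamma-\ell$.

(iii) Each problem in steps 3 and 4 has a $D$-short flow serving all but at most $\ell$ of the remaining amount.

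**Lemma 6:** When the conclusions of Lemma 5 hold, the phase changes $\Psi=\Gamma+7W$ to at most $(1-\tau/3)\Psi+11\tau n^2\delta$.

### 3.3 The complete algorithm

Put $R=3I/\tau$ and $\zeta=34n^2\delta$. After $R$ phases the optimal cut is almost saturated. Reading off a cut is still a reachability problem, so we mark once more.

**Algorithm 3** BIPS

1. Generate the votes and run Phase $R$ times.
2. Let $A=\{a:r_a>\zeta\}$ and run Mark($A$).
3. Call a node $v$ a *seed* if $e(v)>\zeta$ or $v$ is the head of an arc in $A_S$.
4. Output the set $X$ of nodes reachable from a seed by at most $h$ arcs of $A$.

**Theorem 1:** For every directed network with integer capacities in $[0,U]$ and every $(\varepsilon,b,\eta)$-initialization, BIPS outputs the source side of a minimum cut with probability at least $1-1/n$. The probability is over the initialization and the random choices of the algorithm. BIPS is a local algorithm of cost

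$$Q=\left(\frac{b(\eta+1)\log(nU)}{\varepsilon}\right)^{O(1)}.$$

The minimum cut need not be unique.

### 3.4 Complexity

Longer tests are needed when there are more vote vectors, so we must check that the parameter choices are not circular.

Let $\lambda=\lceil\log_2(nU/\varepsilon)\rceil$. The number of phases, $R=O(\lambda^2)$, depends only on $n$ and $U$. Set $L=c_0\lambda$ and $Z=2\omega L(R+1)$. Let $k$ be the least power of two satisfying the first inequality in (2). The logarithm of the right side of the second inequality is $O(\lambda+\log c_0)$, so that inequality holds for a sufficiently large absolute integer $c_0$. All of $k,h,|\Theta|,K,1/p,D$ are then polynomial in $b(\eta+1)\lambda/\varepsilon$.

A local round can be run in parallel by balanced summation. It can also be run in a distributed network by exchanging records between neighbors. Enlarging the exponent in $Q$ gives the following.

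**Corollary 1:** Under the assumptions of Theorem 1, BIPS runs in $(n+m)Q$ work and $Q$ depth. It also runs in $Q$ distributed rounds, with $O(\log n)$-bit messages sent in both directions along the edges of $V$.

### 3.5 Memory usage

The flow need not be stored. When an edge is read, its state is recomputed from its capacity and the records of its endpoints. One pass over the edges therefore implements one round.

**Corollary 2:** Under the assumptions of Theorem 1, BIPS runs in $Q$ passes over the edges, in any order, with $nQ$ bits of memory.

**Table 1:** Exact minimum cut for $U=n^{O(1)}$ and $m\ge n$. The last column assumes independent labels with constant $\varepsilon$. The cited algorithms need no labels and also compute flows.

| Model | Without initialization | BIPS |
|---|---|---|
| Sequential | $m^{1+o(1)}$ time [6] | $\tilde O(m)$ time |
| Parallel | $\tilde O(m+n^{1.5})$ work, $\tilde O(\sqrt n)$ depth [4] | $\tilde O(m)$ work, polylog depth |
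| Streaming | $\tilde O(n^{1.5})$ space, $\tilde O(\sqrt n)$ passes [5] | $\tilde O(n)$ space, polylog passes |
| Distributed | $\Omega(n)$ rounds on a path (Theorem 2) | polylog rounds on every graph |

## 4 Applications and limits

### 4.1 Joint alignment

A node of the GTW graph is a cell in the alignment grid of one pair. Its side records whether the cell lies above or below that pair's warping path.

**Corollary 3:** Let the local costs and $\kappa$ in (1) be integers in $[0,U]$, let $Neib$ be arbitrary, and fix an optimal solution. With high probability, (1) can be solved exactly in $(N+|Neib|)T^2Q$ work and $Q$ depth in each of these cases:

(a) Each cell is independently assigned its correct side with probability at least $1/2+\varepsilon$. Then $Q=(\log(NTU)/\varepsilon)^{O(1)}$.

(b) Each pair has an independent initial path that equals its path in the fixed solution with probability at least $1/2+\varepsilon$, and is arbitrary otherwise. Then $Q=(T\log(NTU)/\varepsilon)^{O(1)}$.

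### 4.2 What an initial cut cannot do

**Theorem 2:** Consider distributed algorithms on $V$ with unlimited message size and success probability at least $2/3$. The following bounds hold already on paths with $U=2$.

(a) For $\varepsilon\le1/100$, finding a minimum cut from every $(\varepsilon,b,\eta)$-initialization requires $\Omega(\min\{n,\ \eta+b/\varepsilon^2\})$ rounds.

(b) Finding a maximum flow requires $\Omega(n)$ rounds, even if the minimum cut is unique and is given exactly.

By (a), an initial cut with 1% adversarial errors can leave the round complexity linear. With 49% independent errors, Theorem 1 makes it polylogarithmic for polynomially bounded capacities.

## 5 Conclusion and discussion

An initial cut that is only slightly better than random makes exact minimum cut a local problem, provided its errors are independent. Theorem 2 shows that skepticism about initialization is also justified: in the distributed model, even a perfect cut does not make maximum flow local. BIPS avoids this obstacle because it never completes the flow.

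The exponent in $Q$ and the constants are far too large for direct use, and we report no experiments. BIPS gives no optimality certificate, so an initialization that violates the assumptions can produce a wrong answer. A deterministic estimate, such as the common path used in [17], is covered only through its number of errors $\eta$. Determining the true exponent, and finding a practical marking rule, remain open.

## References

[1] N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.

[2] V. Ashvinkumar, A. Bernstein, M. Probst Gutenberg, T. Saranurak. Parallel reachability and shortest paths on non-sparse digraphs: near-linear work and sub-square-root depth. arXiv:2605.03892, 2026.

[3] B. Awerbuch, R. Khandekar, S. Rao. Distributed algorithms for multicommodity flow problems via approximate steepest descent framework. *SODA*, 2007.

[4] J. van den Brand, H. Gholizadeh, Y. Jiang, T. de Vos. Parallel minimum cost flow in near-linear work and square root depth for dense instances. *SPAA*, 2025.

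[5] J. van den Brand, Z. Song, A. Weng. Computing flows in subquadratic space. arXiv:2605.09547, 2026.

[6] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

[7] V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee, D. Panigrahi. Max-Cut with ε-accurate predictions. arXiv:2402.18263, 2024.

[8] S. Davies, B. Moseley, S. Vassilvitskii, Y. Wang. Predictive flows for faster Ford-Fulkerson. *ICML*, 2023.

[9] S. Davies, S. Vassilvitskii, Y. Wang. Warm-starting push-relabel. arXiv:2405.18568, 2024.

[10] Y. Dong, P. Peng, A. Vakilian. Learning-augmented streaming algorithms for approximating MAX-CUT. arXiv:2412.09773, 2024.

[11] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

[12] A. Graur, H. Jiang, A. Sidford. Sparse submodular function minimization. *FOCS*, 2023.

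[13] B. Haeupler, D. E. Hershkowitz, T. Saranurak. Maximum length-constrained flows and disjoint paths: distributed, deterministic, and fast. *STOC*, 2023.

[14] B. Haeupler, Y. Jiang, T. Saranurak. DAG projections: reducing distance and flow problems to DAGs. arXiv:2604.04752, 2026.

[15] D. S. Hochbaum. The pseudoflow algorithm: a new algorithm for the maximum-flow problem. *Operations Research*, 2008.

[16] G. Hoppenworth, G. Z. Li, S. Mahabadi, J. Tarnawski. Semi-streaming reachability and shortest paths in $n^{1/3+o(1)}$ passes. arXiv:2611.05061, 2026.

[17] X. Mi, M. Wang, A. B.-Y. Chen, J.-X. Lim, Y. Wang, M. Ahrens, G. Yu. BILCO: an efficient algorithm for joint alignment of time series. *NeurIPS*, 2022.

[18] B. Moseley, H. Niaparast, K. Singh. Faster global minimum cut with predictions. arXiv:2503.05004, 2025.

[19] A. Polak, M. Zub. Learning-augmented maximum flow. arXiv:2207.12911, 2022.

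[20] J. D. Ullman, M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM J. Computing*, 1991.

[21] Y. Wang, D. J. Miller, K. Poskanzer, Y. Wang, L. Tian, G. Yu. Graphical time warping for joint alignment of multiple curves. *NIPS*, 2016.

[22] S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *JASA*, 1965.

## Supplementary

We write $|y|$ for the value of a flow or the sum of a nonnegative vector, and $[\cdot]$ for an indicator.

### S1 Proof of Lemma 1

Given $Y$, a vote table $z$ has probability $\prod_{u,j}(1+\alpha Y_uz_{u,j})/2$. Its unconditional probability factors over the groups.

Fix a non-exceptional node $v$ and the values of all votes other than $z_{v,i}$. Let $\Pi$ be the product of $1+\alpha Y_uz_{u,j}$ over the pairs $(u,j)\ne(v,i)$ with $u$ in the group of $v$. There are fewer than $bZ$ factors, so $|\Pi-1|\le\varepsilon/2$. Therefore

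$$\mathbb E[\sigma_vz_{v,i}\mid\text{all other votes}]=\alpha\,\frac{\mathbb E_Y[\sigma_vY_v\Pi]}{\mathbb E_Y[\Pi]}\ge\alpha\,\frac{2\varepsilon-\varepsilon/2}{1+\varepsilon/2}\ge\mu.$$

By averaging, this also holds given any subset of the other votes.

Reveal the $k$ votes one at a time. The conditional means of the terms $\sigma_vz_{v,i}$ sum to at least $\mu k-2\eta\ge\mu k/2$. Each term lies in $[-1,1]$, so the Azuma–Hoeffding inequality gives the bound. ∎

### S2 Proof of Lemma 2

Let $\rho$ be the largest power of two not exceeding $1/(100D)$. Let $y_0$ be the largest power of two not exceeding $c_{\min}/(D(m'+1)^D)$. Give weight $y_0$ to every source–sink walk with at most $D$ arcs. This weighting is feasible.

In each iteration, call an arc *full* if its load is at least its capacity. Let $\nu_P$ count the traversals of full arcs by the walk $P$, and update

$$y_P\leftarrow y_P(1+\rho)(1-2\rho)^{\nu_P}.$$

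Run $t_0$ iterations, where $t_0$ is the least power of two that is at least $100\rho^{-1}\ln(2c_{\max}/y_0)$. Output $1-\rho$ times the average of the weightings at the starts of these iterations.

*Feasibility.* Every walk through a full arc loses weight. The load of any other arc grows by a factor of at most $1+\rho$. Loads therefore never exceed $1+\rho$ times the capacities, and the output is feasible.

*Value.* Let $\mathrm{opt}$ be the largest value of a $D$-short flow. Let $C_t$ be the total capacity of the full arcs in iteration $t$, and $y^t$ the weighting at its start.

The logarithm of the multiplier of $P$ is at least $0.99\rho-2.1\rho\nu_P$, and $y_P$ never exceeds $2c_{\max}$. Hence the time average of $\nu_P$ is at least $0.98/2.1>0.46$ for every $P$. Summing against an optimal flow shows that the average of $C_t$ is at least $0.46\,\mathrm{opt}$.

Since $\rho\nu_P\le0.01$, we have $(1-2\rho)^{\nu_P}\le1-1.98\rho\nu_P$. Also $\sum_Py^t_P\nu_P\ge C_t$. Thus

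$$|y^{t+1}|\le(1+\rho)|y^t|-1.98\rho C_t.$$

Sum over $t$, and use $|y^0|\le\mathrm{opt}$ and $\rho t_0\ge100$. The average of $|y^t|$ is at least $(1.98\cdot0.46-0.01)\,\mathrm{opt}\ge0.9\,\mathrm{opt}$. The output therefore has value at least $\mathrm{opt}/2$.

*Implementation.* At time $t$, the weight of $P$ is $y_0(1+\rho)^t\prod_{a\in P}q_a$. Here $q_a$ is $1-2\rho$ raised to the number of earlier iterations in which $a$ was full. Let $\phi_i(u)$ be the sum of $\prod q_a$ over the $i$-arc walks from the source to $u$. Define $\psi_j(v)$ similarly for walks from $v$ to the sink. These values take $D$ summation steps, and the load of $a=(u,v)$ is

$$y_0(1+\rho)^t\,q_a\sum_{i+j<D}\phi_i(u)\psi_j(v).$$

No summation at the source or the sink is needed. ∎

### S3 Proof of Lemma 3

Let $M(B,\theta)$ be the maximum flow value of the layered network. It cannot increase when $B$ shrinks. Write $w_{\min}$ and $w_{\max}$ for the extreme weights of $\theta$. If $B$ contains a complete walk, then

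$$\delta w_{\min}\le M(B,\theta)\le\delta\Delta w_{\min}.\tag{4}$$

The lower bound uses one path. The upper bound cuts all copies at one position in the window of smallest weight. The network is acyclic, so for $\theta\in\Theta$ we may replace infinite capacities by $\delta\Delta\omega^L$ when running Route. Lemma 2 gives $|y^\theta|\ge M(B,\theta)/2$.

**Step 1: one pass.** Fix $\theta\in\Theta$. Obtain $\theta^j$ from $\theta$ by dividing $w_j$ by $\omega$ and decreasing $J$ by one. Window $j$ of $\theta^j$ is the interior of window $j$ of $\theta$.

Let $y_j$ be the part of $y^\theta$ in classes $(j,\mathrm S)$ and $(j,\mathrm T)$. Let $B'$ be the unmarked set after the pass. We claim that

$$M(B',\theta^j)\le M(B,\theta^j)-\frac{|y_j|-M(B,\theta^j)}{\omega}.\tag{5}$$

Take the arcs of a minimum cut for $(B,\theta^j)$. All are copies lying in windows of $\theta^j$. For each one, choose a window that determines its $\theta^j$-capacity. There are three cases for a copy of $a$.

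1. The chosen window is $j'\ne j$. Its $\theta$-capacity is at most $r_aw_{j'}$, which is its $\theta^j$-capacity. So its $y_j$-load is at most its $\theta^j$-capacity.
2. The chosen window is $j$ and $a\in B'$. By the marking rule, its $y_j$-load is below $r_aw_j/\omega$, which is its $\theta^j$-capacity.
3. The chosen window is $j$ and $a\notin B'$. Its $y_j$-load is at most $r_aw_j$, which is $\omega$ times its $\theta^j$-capacity.

Every path of $y_j$ meets the cut. Copies of the first two kinds carry at most $M(B,\theta^j)$ in total. Those of the third kind therefore have total $\theta^j$-capacity at least $(|y_j|-M(B,\theta^j))/\omega$. They are absent from the network of $B'$, which proves (5).

**Step 2: a potential.** Define

$$\Phi(B,\theta)=\frac{2^J\,M(B,\theta)}{(w_1w_2w_3)^{1/3}},\qquad\Phi(B)=\sup_\theta\Phi(B,\theta).$$

The supremum is over all profiles, including those outside $\Theta$. Scaling all three weights equally does not change $\Phi(B,\theta)$. If $B$ contains a complete walk, (4) gives

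$$\Phi(B,\theta)\le\delta\Delta\,2^J(w_{\min}/w_{\max})^{1/3},\qquad\delta4^L\le\Phi(B)\le\delta\Delta4^L.\tag{6}$$

**Step 3: every $2\omega$ passes halve the potential.** Let $B_0$ and $B_1$ be the sets before and after $2\omega$ consecutive passes. Suppose some profile has $\Phi(B_1,\theta)>\Phi(B_0)/2$. By (6) and (2),

$$2^{2L-J}(w_{\max}/w_{\min})^{1/3}<2\Delta\le2^L.$$

Thus $J>L$ and $w_{\max}/w_{\min}\le\omega^L$. After scaling the weights, $\theta\in\Theta$.

Put $M_1=M(B_1,\theta)>0$. For each $j$ we have $\Phi(B_0,\theta^j)\le\Phi(B_0)<2\Phi(B_1,\theta)$, and hence

$$M(B_0,\theta^j)<4\omega^{-1/3}M_1=M_1/16.$$

In each of these passes $|y^\theta|\ge M_1/2$, so some $j$ has $|y_j|\ge M_1/6$. By (5), the sum $\sum_jM(B,\theta^j)$ falls by at least

$$\frac{M_1/6-M_1/16}{\omega}\ge\frac{M_1}{10\omega}.$$

Over $2\omega$ passes it falls by at least $M_1/5$. It started below $3M_1/16$ and stays nonnegative, a contradiction.

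After $2\omega L$ passes, $\Phi(B)\le\delta\Delta4^L/2^L<\delta4^L$. By (6), no complete walk remains. ∎

### S4 Proof of Lemma 4

**(i)** A block on a simple path has distinct heads, and the colors are independent of $\mathcal P$. The block is incomplete with probability

$$\Pr[\mathrm{Bin}(4k^2,1/k)<k]\le\exp(-k).$$

The paths in $\mathcal P$ contain at most $4n^3$ possible blocks. Except with probability $4n^3\exp(-k)$, every $h$ consecutive arcs of these paths form a complete walk. By Lemma 3, each such walk contains a marked arc.

**(ii)** Fix a pass and a profile $\theta\in\Theta$. Four blocks determine the class of a walk. Call the walk *honest* if, in each of them, the sum of $\sigma_vz_{v,i}$ over the voters is positive, where $i$ indexes the vote vector of this pass. On an honest walk, any of these blocks that votes S has a voter in $V_S$, and any that votes T has a voter in $V_T$.

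The flow $y^\theta$ is computed before this vote vector is used. By Lemma 1, (2) and (4), the expected weight of dishonest walks is at most $4\exp(-12L)\,\delta\Delta w_{\min}$. By Markov's inequality, this weight exceeds

$$\delta w_{\min}/(4\omega h)\tag{7}$$

with probability at most $16\omega h\Delta\exp(-12L)$. A union bound over passes and profiles gives failure probability at most $2^L\exp(-12L)$. Since $4n^3\le2^L$ and $k\ge100L$, the total failure probability, including part (i), is at most $\exp(-10L)$. Assume that the bound (7) always holds.

Suppose an honest walk of class $(j,\text{side})$ has an arc in the interior of window $j$ whose head is not on that side. Then it uses a crossing arc inside window $j$:

- If $j\ne2$ and the side is S, the first block has a head in $V_S$, and a later head lies in $V_T$.
- If $j\ne2$ and the side is T, an interior head lies in $V_S$, and the last block has a head in $V_T$.
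- If $j=2$, both outer windows are silent. The last block of window 1 votes S and has its number in $[-L,-1]$. The first block of window 3 votes T and has its number in $[1,L]$. Both lie in window 2, and a crossing arc occurs between their respective voters in $V_S$ and $V_T$.

By the capacity constraints, the walks using a crossing arc in window $j$ have total weight at most $h(k+1)gw_j$.

Consider the arcs wrongly marked through this pass, this profile and window $j$. Each such arc $a$ receives load at least $r_aw_j/(2\omega)$ from walks that are dishonest or use a crossing arc in window $j$. A walk has $h$ arcs, so these arcs have total capacity at most

$$\frac{2\omega h}{w_j}\left(h(k+1)gw_j+\frac{\delta w_j}{4\omega h}\right)=2\omega h^2(k+1)g+\frac\delta2.$$

If $g=0$, there are no such arcs, because each has capacity at least $\delta$. Otherwise $g\ge\delta$, and the bound is at most $3\omega h^2(k+1)g$. Summing over $2\omega L$ passes, $|\Theta|$ profiles and three windows gives $Kg$. ∎

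### S5 Proof of Lemma 5

**A comparison flow.** Before the phase, form a network with all residual arcs, separate source arcs for $e$ and $\bar e$, and separate sink arcs for $d$ and $\bar d$. By (3), $V_S$ is a minimum cut of this network.

Take an acyclic maximum flow and decompose it into at most $2m+4n\le4n^2$ simple paths. The flow saturates the crossing arcs, the source arcs into $V_T$ and the sink arcs out of $V_S$. It sends nothing from $V_T$ to $V_S$. Each path therefore crosses the cut exactly once, and consists of a part in $V_S$ followed by a part in $V_T$. Either part may be empty. In particular:

- Paths that cross the cut at a residual arc, an $e$-arc or a $d$-arc have total weight $\Gamma$.
- Paths ending at a $\bar d$-arc in $V_S$ have total weight $\bar d(V_S)\ge|\bar d|-W$.
- Paths starting at an $\bar e$-arc in $V_T$ have total weight $\bar e(V_T)\ge|\bar e|-W$.

Discard the paths that start at an $\bar e$-arc in $V_S$ or end at a $\bar d$-arc in $V_T$. This loses weight at most $W$. The remaining paths of the three kinds go from $e$ to $d$, from $e$ to $\bar d$ within $V_S$, and from $\bar e$ to $d$ within $V_T$, respectively.

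Discard also the paths using a residual arc outside $A$. This loses at most $2n^2\delta$. Let $\mathcal P$ consist of the remaining paths without their terminal arcs, and apply Lemma 4. Since $g\le\Gamma$, conclusion (i) of the present lemma follows at once.

**Shortening.** If a path has at least $2h/p$ arcs inside $V_S$, split the last $2h/p$ of them into $2/p$ segments of length $h$. Choose one marked arc in each segment. Do the same with its first $2h/p$ arcs inside $V_T$, if it has that many.

Discard the path if more than $1/p$ of its chosen arcs are wrongly marked. The wrongly marked arcs have total capacity at most $K\Gamma$, so this loses weight at most $pK\Gamma$.

A surviving path with a long part in $V_S$ has at least $1/p$ chosen arcs of $A_S$ in that part. Split its weight equally among them, and start each piece from the pin $\pi_S$ at the head of its arc. If the path has a long part in $V_T$, split each piece in the same way among the chosen arcs of $A_T$ in that part, and end it at the corresponding pin $\pi_T$.

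The pin usage attributed to an arc $a$ is at most $p$ times the flow on $a$, and so at most $pr_a$. All capacities are therefore respected. Including terminal arcs, every piece has at most $4h/p+3=D$ arcs.

**Conclusion.** Omitting terminal arcs of capacity below $\delta$ loses at most $4n\delta\le2n^2\delta$ in any one call. The pieces of the first kind prove (ii).

Before this last omission, the pieces of the second kind serve all but at most $2W+pK\Gamma+2n^2\delta$ of $\bar d$. For a remaining demand $d'\le\bar d$, scale down the pieces ending at each $v$ until they deliver at most $d'(v)$. The shortfall at $v$ does not increase. This proves (iii) for step 3. The pieces of the third kind prove it for step 4 in the same way. ∎

### S6 Proof of Lemma 6

Primes denote values after the phase. Steps 5 and 6 together remove exactly the fraction $\tau$ of the old parked amounts at every node. Each pin is used in at most $I+1$ calls. By Lemma 5(i) and the choice of $p$,

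$$W'\le(1-\tau)W+\tau(I+1)pK\Gamma\le(1-\tau)W+0.01\tau\Gamma.\tag{8}$$

The residual capacities sum to at most $n^2U$, and $(I+1)p\le1$. The same reasoning therefore shows by induction that $|\bar d|,|\bar e|\le n^2U$ at all times.

By Lemmas 2 and 5(iii), a call in step 3 or 4 reduces an unserved total $u$ to at most $(u+\ell)/2$. Each of these two steps thus leaves at most $\ell+2^{-I}n^2U\le\ell+\delta$ unserved. Step 2 finds a flow of value at least $(\Gamma-\ell)/2$.

Now follow $\Gamma-W$. Sending one unit from $u$ to $v$ changes $r(V_S,V_T)$ by $[u\in V_T]+[v\in V_S]-1$. The two ends make the following additional changes to $\Gamma-W$.

| End of the path | Change |
|---|---|
| starts from $e$ or $\pi_S$ | $-[u\in V_T]$ |
| starts from $\bar e$ | $1-[u\in V_T]$ |
| ends in $d$ or $\pi_T$ | $-[v\in V_S]$ |
| ends in $\bar d$ | $1-[v\in V_S]$ |

A unit of flow from step 2 therefore decreases $\Gamma-W$ by one. Flow from steps 3 and 4 leaves it unchanged. Reactivating one unit, on either side of the cut, increases it by one. Hence

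$$\begin{aligned}\Gamma'-W'&\le\Gamma-W-\tau(\Gamma-\ell)/2+2\tau(\ell+\delta)\\&\le\Gamma-W-0.475\tau\Gamma+5\tau W+11\tau n^2\delta,\end{aligned}$$

where we used $pK\le0.01$. Adding eight times (8) gives

$$\Psi'\le\Psi-0.395\tau\Gamma-3\tau W+11\tau n^2\delta\le(1-\tau/3)\Psi+11\tau n^2\delta.\qquad∎$$

### S7 Proof of Theorem 1

**Correctness.** For the last call of Mark, let $\mathcal P$ contain one shortest path in $A$ for each ordered pair of nodes joined by a path. There are $R+1\le2^L$ calls in total. The conclusions of Lemma 5 in every phase, and of Lemma 4 in the last call, all hold except with probability $2^L\exp(-10L)\le1/n$.

Initially $\Psi\le n^2U$. By Lemma 6, after $R$ phases

$$\Psi\le\exp(-I)\,n^2U+33n^2\delta\le\zeta.$$

So no arc of the final set $A$ is crossing, and the last call makes no wrong mark. Also $e(V_T)\le\zeta$. All seeds therefore lie in $V_S$, and $X\subseteq V_S$.

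No arc of $A$ leaves $X$. Otherwise some node $v$ would be at distance exactly $h+1$ from the set of seeds. The path in $\mathcal P$ from a nearest seed to $v$ lies in $V_S$ and contains a marked arc. That mark must be S. Its head is then a seed within distance $h$ of $v$, a contradiction.

Every node outside $X$ has $e(v)\le\zeta$. By (3),

$$F(X)-F(V_S)\le r(X,V\setminus X)+e(V_S\setminus X)+\bar e(V_S)\le(2n^2+n+1)\zeta\le102n^4\delta<1.$$

Since $F$ takes integer values, $X$ is a minimum cut.

**Cost.** In each call of Route, every non-terminal node is a copy of a node of $V$, and every arc between such nodes is a copy of a residual arc. Each summation step of Lemma 2 is therefore a local round.

The class of a walk is recognized by an automaton with $O(k)$ states. It stores the running vote sum in the current block and the results of the four relevant blocks. The loads required by Mark are thus computed locally by DP. Forming pins, applying flows and the final $h$-step search are also local. By Section 3.4, the numbers of copies, calls and iterations are all polynomial in $b(\eta+1)\log(nU)/\varepsilon$.

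All arithmetic is exact and uses dyadic rationals. Route depends on the capacities only through comparisons and the global bounds $c_{\min}$ and $c_{\max}$. We take $c_{\min}=\delta$. In Mark we take $c_{\max}=\delta\Delta\omega^L$. In Phase we take $c_{\max}=(R+1)n^2U$, since each active total grows by at most $n^2U$ per phase.

The outputs of Route consequently have a fixed polynomial bit length. Each phase adds only $O(\log(1/\tau))$ further bits of precision to the stored amounts. Record lengths and computation times are therefore polynomial in the same parameters. ∎

### S8 Proof of Corollary 3

Double the capacities of the GTW graph to make them integers, and merge parallel edges. Replace each infinite capacity by one plus the sum of the finite ones. The minimum cuts do not change, and the capacities are at most $(NTU)^{O(1)}$.

Apply Theorem 1 and Corollary 1 with $\eta=0$. In case (a), $b=1$. In case (b), the nodes belonging to one pair form a group, so $b=O(T^2)$. ∎

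### S9 Proof of Theorem 2

Use a path on $n$ nodes with capacity 2 in both directions.

**(a)** Give the first node $x=+1$ or $x=-1$, and all other nodes $x=0$. The unique minimum cut is $V$ in the first case and $\emptyset$ in the second. In $q<n-1$ rounds, the last node can distinguish the cases only through the labels of the last $q+1$ nodes.

If $q+1\le\eta$, make these nodes exceptional and give them the same labels in both cases. The last node then has no information. Hence $q\ge\eta$.

Alternatively, starting from the last node, let consecutive groups of $b$ nodes share one label that is correct with probability exactly $1/2+\varepsilon$. The last node sees $j=\lceil(q+1)/b\rceil$ independent signs. The relative entropy between the two cases is at most $9\varepsilon^2j$. Success probability $2/3$ requires total variation distance at least $1/3$. Pinsker's inequality then gives $j\ge2/(81\varepsilon^2)$, so $q=\Omega(b/\varepsilon^2)$.

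**(b)** Join a middle node to $t$ with capacity 1. Join $s$ to one of the two ends with capacity 2. For either choice, the unique minimum cut is $V$. Every maximum flow brings one net unit to the middle node from the side containing the chosen end. The middle node and its neighbors cannot distinguish the two choices in $o(n)$ rounds. ∎
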